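# The Principle of the Largest Term for Stationary Traffic, and a Temporal Network Calculus without Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay in a queue is a supremum over infinitely many windows of past traffic. Its tail is often approximated by the largest probability that a single window is overloaded, although that quantity is only a lower bound. We prove that it also gives an upper bound when windows are indexed by packets. For every stationary flow and every delay level, shortening the constant service time by a fraction $\varepsilon\le 1/2$ makes the waiting-time tail at most $(3+\ln(1/\varepsilon))/\varepsilon$ times the largest single-window probability. No independence, mixing or tail condition is needed, and the factor is asymptotically optimal as $\varepsilon\to0$. No such factor exists without stationarity, or for general traffic observed over windows of time. For tandems with bounded, jointly stationary service times, a single path plays the role of the single window. We also obtain all five basic properties of stochastic network calculus for jointly stationary FIFO systems with affine curves, arbitrary dependence and arbitrary bounding functions. These include the time-domain leftover service property left open by Xie, Jiang and Xie.

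## 1. Introduction

Stochastic network calculus uses two kinds of traffic description. The first bounds the probability that one given window of traffic is too dense, and can be computed or measured. The second bounds the probability that some window ending at the present is too dense, and is what a delay guarantee requires. In the temporal calculus of Xie, Jiang and Xie [1], these are the inter-arrival-time (i.a.t) and the virtual-waiting-delay (v.w.d) arrival curves.

The first is converted into the second by summing over all windows. This replaces the bounding function by its integral, and it is repeated at each hop. For this reason the conversion in [1] is restricted to bounding functions that decay faster than every power.

Practitioners often keep only the largest term of the sum. This *principle of the largest term* underlies much work on admission control and self-similar traffic [2, 3, 4]. As Liebeherr, Burchard and Ciucu point out [5], an upper estimate of that term only bounds a lower bound.

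We show that the temporal viewpoint removes this difficulty. Let $\Gamma_n$ be the sum of the last $n$ inter-arrival times seen by a packet. For a server with constant service time $\tau$, define the waiting time and the largest term by

$$W_\tau=\sup_{n\ge0}\,[\tau n-\Gamma_n],\qquad p_\tau(x)=\sup_{n\ge1}P\{\tau n-\Gamma_n>x\}.$$

Clearly $p_\tau(x)\le P\{W_\tau>x\}$. Our main result is a converse. For every stationary sequence of inter-arrival times, every $x\ge0$ and every $0<\varepsilon\le1/2$,

$$P\{W_{(1-\varepsilon)\tau}>x\}\le K(\varepsilon)\,p_\tau(x),\qquad K(\varepsilon)=\frac{3+\ln(1/\varepsilon)}{\varepsilon}. \tag{1}$$

The factor depends on neither the flow nor $x$, and only windows with $n\le 1+2x/(\varepsilon\tau)$ are used. Thus finitely many one-dimensional distributions determine the delay tail at level $x$, up to this factor and a small change in server speed. This holds even under long-range dependence.

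Section 2 fixes the model and reviews earlier work. Section 3 states a general form of (1), the resulting model transformations, and their limits. Section 4 treats tandems and the five basic properties. Section 5 concludes. The proofs are in the Appendix.

## 2. Network Model and Related Work

### 2.1. Notations and System Specification

Unless stated otherwise, packets have equal length, nodes are lossless and FIFO, $x\ge0$, and $0<\varepsilon\le1/2$.

The packets of a flow are numbered by $n\in\mathbb Z$. Packet $n$ has arrival time $a(n)$, departure time $d(n)$ and service time $\delta_n$. We write

$$\Gamma(m,n)=a(n)-a(m),\qquad \Gamma_n=\Gamma(-n,0),\qquad \Delta(m,n)=\sum_{i=m}^n\delta_i .$$

A flow is *stationary* if its inter-arrival times form a stationary sequence. Simultaneous arrivals are allowed, and ergodicity is not assumed.

A *bounding function* is any non-negative non-increasing function on $[0,\infty)$, extended by $1$ to negative arguments. It need not tend to zero. We put $f\otimes g(x)=\inf_{0\le y\le x}[f(y)+g(x-y)]$. The following are the steady-state forms of the models in [1].

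**Definition 1.** A flow has the *i.a.t curve* $\lambda(\cdot)$ with bounding function $h$ if $P\{\lambda(n)-\Gamma_n>x\}\le h(x)$ for all $n$ and $x$. It has the *v.w.d curve* $\lambda(\cdot)$ with bounding function $h$ if, for all $x$,

$$P\Big\{\sup_{n\ge0}[\lambda(n)-\Gamma_n]>x\Big\}\le h(x).$$

**Definition 2.** A node provides the *inter-departure (i.d) service curve* $\gamma$ with bounding function $j$ if, for all $n$ and $x$,

$$P\Big\{d(n)-\sup_{m\le n}[a(m)+\gamma(n-m+1)]>x\Big\}\le j(x).$$

A system with several flows or nodes is *jointly stationary* if the joint law of all its packets, with their order and their finite arrival and departure times, is invariant under shifts of time. Each flow is assumed to have a finite positive mean packet rate and infinitely many packets in both directions. A probability concerning a flow refers to a typical packet of that flow, that is, to its Palm probability.

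### 2.2. Mathematical Basis

We use the maximal ergodic inequality [6]. If $(Y_n)$ is stationary and non-negative, and $\beta>0$, then

$$P\{Y_0+Y_{-1}+\dots+Y_{1-n}>\beta n\text{ for some }n\ge1\}\le E[Y_0]/\beta. \tag{2}$$

We also use standard facts of Palm calculus [7]. The Palm probability of a property is the mean rate of the flow's packets that have it, divided by the mean rate of the flow. It is invariant under shifts of the packet number, and it does not depend on where along the route the packets are counted. In particular, suppose a flow carries a share $s$ of the mean packet rate of an aggregate. Then a set of its packets that has probability $q$ within the flow has probability $sq$ within the aggregate.

### 2.3. State of the Art

The principle of the largest term is known to hold in several limits. Duffield and O'Connell [8] and Duffy, Lewis and Sullivan [9] prove it on the logarithmic scale for large buffers, under large-deviation hypotheses. Likhanov and Mazumdar [10] prove a sharp form for many independent sources. Martingale methods [11, 12] give accurate finite bounds for traffic with Markovian structure.

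Non-asymptotic bounds for general traffic rely on summation over windows [1, 13, 14]. The closest results are those of Ribeiro, Riedi and Baraniuk [15] and of [5], which sum over geometrically spaced windows. We borrow that spacing for short windows. For envelopes with power-law decay, such sums already give the right order. They are infinite sums, however, so they require decay along the whole sequence of windows.

Other work assumes a bound on the relevant time scale [16]. Grossglauser and Bolot [17] gave evidence that correlations beyond a finite horizon hardly affect a finite buffer. To our knowledge, no inequality like (1), with a factor independent of the traffic, was known.

For networks, the concatenation theorems of [1, 18] give up some rate at every hop and integrate the bounding functions. Time-domain leftover service is treated in [19] for deterministically constrained traffic. The stochastic case is the open issue of [1].

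## 3. Time-domain Modeling and Transformations

### 3.1. A General Inequality

Call a real-valued array $X(m,n)$, indexed by integers $m\le n$, a *$b$-process* if its law is invariant under $(m,n)\mapsto(m+1,n+1)$ and

$$X(n,n)=0,\qquad X(m,n)\le X(m,l)+X(l,n)\quad(m\le l\le n),\qquad X(n-1,n)\le b,$$

where $b>0$. The basic example is $X(m,n)=\tau(n-m)-\Gamma(m,n)$ with $b=\tau$. The last condition then says only that inter-arrival times are non-negative. This is the advantage of the time domain: with windows of time, the same condition would be a restriction on the peak rate.

The key step controls all long windows through a single window length.

**Lemma 1.** *Let $X$ be a $b$-process, let $L\ge1$ be an integer, and let $0\le y<\varepsilon bL$. Let $E_L$ be the event that some integer $A\ge L$ satisfies*

$$X(-A,-u)>\varepsilon b(A-u)\quad\text{for all }u=0,\dots,L-1.$$

*Then*

$$P(E_L)\le\frac{bL-y}{\varepsilon bL-y}\,P\{X(-L,0)>y\}.$$

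**Theorem 1 (Largest Term).** *Let $X$ be a $b$-process, and let $\kappa(n)$, $n\ge0$, be non-negative and non-decreasing. Suppose the integer $L\ge1$ satisfies $\kappa(L)\le\varepsilon bL/2$. Let $\ell$ be the least $n\ge1$ with $\kappa(n)<bn$. Then*

$$P\{X(-n,0)>\kappa(n)+\varepsilon bn\text{ for some }n\}\le\frac{2+\ln(L/\ell)}{\varepsilon}\max_{1\le n\le L}P\{X(-n,0)>\kappa(n)\}.$$

*For $\kappa\equiv x$, one may take $L=1+\lfloor 2x/(\varepsilon b)\rfloor$, and the factor is then at most $K(\varepsilon)$.*

### 3.2. Time-domain Traffic Models

**Theorem 2.**

1. *Every stationary flow satisfies (1), even with the supremum in $p_\tau(x)$ restricted to $n\le1+2x/(\varepsilon\tau)$. Hence an i.a.t curve $\tau n$ with bounding function $h$ gives the v.w.d curve $(1-\varepsilon)\tau n$ with bounding function $K(\varepsilon)h$.*

2. *Let $\lambda(0)=0$, $0\le\lambda(n+1)-\lambda(n)\le\tau$ and $\lambda(n)/n\to\tau>0$. A stationary flow with i.a.t curve $\lambda$ and bounding function $h$ has the v.w.d curve $[\lambda(n)-\varepsilon\tau n]^+$ with bounding function $K'h$. The constant $K'$ depends only on $\lambda$ and $\varepsilon$.*

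3. *Inequality (1) also holds with a real index $n\ge0$, for any non-decreasing process $a(\cdot)$ on $\mathbb R$ with stationary increments.*

Part 3 covers variable packet lengths. There $a(n)$ is the arrival time of the unit of data at cumulative position $n$, as in [20], and $W_\tau$ is the delay of a typical unit of data at a link of rate $1/\tau$. Every stationary sequence of lengths and inter-arrival times with finite positive mean length gives such a process: bias packet $0$ by its length and place the origin uniformly inside it [7]. In this data-weighted form, the principle holds for the general stationary G/G/1 queue.

**Example 1.** Suppose all we know about a stationary flow is that $P\{\Gamma_n<\tau n-x\}\le10^{-6}$ for one value of $x$ and all $n\le1+20x/\tau$. A union bound over all windows gives nothing. Theorem 2 gives $P\{W_{0.9\tau}>x\}\le5.4\cdot10^{-5}$.

**Remark.** Theorem 2 also compares flows. If each $\Gamma_n$ is stochastically at least as large as the corresponding $\Gamma'_n$ of a second flow, then

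$$P\{W_{(1-\varepsilon)\tau}>x\}\le K(\varepsilon)P\{W'_\tau>x\}.$$

No relation between the joint laws of different windows is required.

Lemma 1 also bounds busy periods from a single window.

**Corollary 1.** *Let a stationary flow feed a server with service time $(1-\varepsilon)\tau$. The probability that $L$ given consecutive packets all have to wait is at most $\varepsilon^{-1}P\{\Gamma_L<\tau L\}$.*

The next theorem shows the limits of (1). We normalize $\tau=1$.

**Theorem 3.**

1. *For $\varepsilon<1/2$, any factor that makes (1) valid for all stationary flows and all $x$ is at least $\frac{1-\varepsilon}{\varepsilon}\ln\frac{1-\varepsilon}{\varepsilon}$.*

2. *For $x>0$ and $0<c<1$, no finite factor suffices if only windows with $n\le cx/\varepsilon$ are used.*

3. *For every $x$ and every integer $J\ge1$, some non-stationary flow satisfies $P\{n-m-\Gamma(m,n)>0\}\le1/J$ for all $m\le n$, while $W_{1-\varepsilon}>x$ surely.*

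4. *For every $x$, every $c\in(0,1)$ and every integer $J\ge1$, there is a batch Poisson flow of mean rate $c/2$ with the following properties. The number $\mathcal A(t)$ of arrivals in $(0,t]$ satisfies $P\{\mathcal A(t)>ct\}\le5/(cJ)$ for all $t>0$. Yet the workload at a unit-rate server exceeds $x$ for at least a fraction $c/4$ of the time.*

By part 1, $K(\varepsilon)$ is asymptotically optimal, including its leading constant, and the change of speed cannot be omitted. By part 4, the usual space-domain form of the principle fails for any fixed change of speed, even for flows to which Theorem 2 applies.

That form does hold for peak-limited traffic. Suppose time is slotted, the arrivals $\mathcal A$ and the non-negative capacities $\mathcal S$ are jointly stationary, and at most $b/2$ arrives per slot. Then $\mathcal A(m,n)-\mathcal S(m,n)+\varepsilon b(n-m)$ is a $b$-process. By Theorem 1, the backlog $Q$ satisfies

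$$P\{Q>x\}\le K(\varepsilon)\sup_tP\{\mathcal A(0,t)-\mathcal S(0,t)+\varepsilon bt>x\}.$$

### 3.3. Time-domain Service Models

Consider a node with $d(n)=\sup_{m\le n}[a(m)+\Delta(m,n)]<\infty$.

**Corollary 2.** *Suppose the service times are stationary, lie in $[0,b]$, and satisfy $P\{\Delta(1,n)>\tau n+x\}\le j(x)$ for all $n$ and $x$. Then the node provides the i.d curve $(\tau+\varepsilon b)n$ with bounding function $K(\varepsilon)j$, however the input depends on the service times.*

**Remark.** Theorem 5(1) of [1] asserts such a conversion with no loss at all, but some loss is necessary. Let the service times be independent and equal to $1$ or $3$ with equal probability. The hypothesis then holds with $\tau=2$ and $j\equiv1/2$. Feed an empty node with $a(n)=2n$, $n\ge0$. For $\gamma(n)=2n$, the difference in Definition 2 is distributed as the maximum of the first $n+1$ partial sums of a simple random walk. It therefore tends to infinity in probability.

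## 4. Fundamental Properties

### 4.1. Service Guarantees

We first extend the principle to $N$ nodes in tandem. Packet $n$ has service time $\delta_n^k\ge0$ at node $k$. A *path* is a sequence of integers $\pi=(m_0\le m_1\le\dots\le m_N=0)$. Put

$$|\pi|=1-m_0,\qquad G(\pi)=\sum_{k=1}^N\Delta^k(m_{k-1},m_k)-\Gamma(m_0,0).$$

Iterating the departure formula of Section 3.3 shows that the end-to-end delay of packet $0$ is $D=\sup_\pi G(\pi)$.

**Theorem 4 (Largest Path).** *Suppose the sequence $(a(n)-a(n-1),\delta_n^1,\dots,\delta_n^N)$ is stationary. For every $b>0$,*

$$\sup_\pi P\{G(\pi)>x\}\le P\{D>x\}\le K_N\sup_\pi P\{G(\pi)+\varepsilon b|\pi|>x\}+\frac{3}{\varepsilon b}\sum_{k=1}^NE\big[(\delta_0^k-b)^+\big],$$

*where $K_N=(10/\varepsilon)^{N-1}K\big(\varepsilon/(3N+3)\big)$. If all service times are at most $b$, the last term vanishes. In that case, for each fixed $N\ge2$, the order $\varepsilon^{-N}\ln(1/\varepsilon)$ of $K_N$ as $\varepsilon\to0$ is optimal.*

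Each $G(\pi)$ is a fixed sum of service times minus a fixed sum of inter-arrival times. The theorem uses the actual law of that quantity, so it retains whatever independence or dependence the system has.

In the rest of this section, systems are jointly stationary. Bounding functions are arbitrary, and no independence is assumed.

### 4.2. Output Characterization

**Theorem 5.** *Let a flow with v.w.d curve $n/r$ and bounding function $h$ enter a node with i.d curve $\theta+\tau n$ and bounding function $j$, where $r\tau\le1$. Then its delay satisfies*

$$P\{D>\theta+\tau+x\}\le j\otimes h(x).$$

*Its output has the v.w.d curve $[(1-\varepsilon)n/r-\theta-\tau]^+$ with bounding function $K(\varepsilon)\,(j\otimes h)$.*

The delay bound and the i.a.t description of the output are Theorems 6 and 8 of [1]. The new part is the return to a v.w.d curve without integration.

### 4.3. Concatenation Property

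**Theorem 6.** *Let a flow cross $N$ nodes with i.d curves $\theta_k+\tau n$ and bounding functions $j_k$. The tandem provides the i.d curve*

$$\gamma(n)=\sum_{k=1}^N\theta_k+(N-1)\tau+\frac{\tau n}{1-\varepsilon}$$

*with bounding function $\varepsilon^{-1}(j_1\otimes\dots\otimes j_N)$.*

### 4.4. Superposition Property

**Theorem 7.** *Let flows $i=1,\dots,k$ have v.w.d curves $n/r_i$, bounding functions $h_i$, and shares $s_i$ of the total mean packet rate. Their aggregate has the v.w.d curve*

$$\lambda(n)=\frac{[(1-\varepsilon)n-k]^+}{r_1+\dots+r_k}$$

*with bounding function $\varepsilon^{-1}\sum_i s_ih_i$.*

The violation probabilities are averaged, so they do not accumulate with the number of flows.

### 4.5. Leftover Service

**Theorem 8.** *Let a FIFO node provide the i.d curve $\theta+\tau n$ with bounding function $j$ to the aggregate of a tagged flow and a cross flow. Suppose the tagged flow has share $s$ of the mean packet rate. Suppose the cross flow has the v.w.d curve $n/r$ with bounding function $h$, and $r\tau<1-\varepsilon$. Then the tagged flow receives the i.d curve*

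$$\gamma(n)=\theta+\frac{\tau(n+1)}{1-\varepsilon-r\tau}$$

*with bounding function $s^{-1}\big(j\otimes(h/\varepsilon)\big)$.*

This settles the open issue of [1] for jointly stationary systems with affine curves. Since none of these operations integrates a bounding function, they can be repeated across a network.

**Corollary 3.** *Consider a finite, jointly stationary, feed-forward FIFO network with fixed routes. Flow $i$ enters with i.a.t curve $n/r_i$. Node $v$ provides the i.d curve $\theta_v+\tau_vn$ to its aggregate input, and $\tau_v\sum_{i\text{ through }v}r_i<1$. If all bounding functions are at most $h$, then the end-to-end delay of each flow satisfies*

$$P\{D>C(1+x)\}\le C\,h(x).$$

*The constant $C$ depends only on the routes, the curves and the ratios of the mean packet rates.*

## 5. Conclusions and Open Issue

For stationary traffic, the i.a.t and v.w.d models with linear curves are equivalent up to a small loss of rate and an explicit, asymptotically optimal factor. This makes the principle of the largest term a finite inequality. Together with the maximal ergodic inequality, it gives a temporal calculus that needs no assumption on tails.

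The change of speed can be costly at large $x$ for light-tailed traffic, so model-specific bounds may be sharper where they apply. Two questions remain. One is the exact best factor in (1) at fixed $\varepsilon$. The other is whether a version of Theorem 4, with a matching lower bound, holds for networks in which several flows share FIFO nodes.

## Appendix A. Proofs of Theorems and Lemmas

### Proof of Lemma 1

We cut a long interval into blocks at every possible offset, as in proofs of the subadditive ergodic theorem [6]. The block counts are integers, and this absorbs the boundary terms. Put

$$\beta=\frac{\varepsilon bL-y}{bL-y},\qquad\text{so that}\qquad 1-\beta=\frac{(1-\varepsilon)bL}{bL-y}.$$

Call the block $[m-L,m]$ *heavy* if $X(m-L,m)>y$. Suppose $E_L$ holds, with witness $A$.

Fix $t\in\{0,\dots,L-1\}$ and write $A=t+kL+u$ with $k\ge0$ and $0\le u<L$. Split $[-A,-u]$ into an initial piece of length $t$ followed by $k$ blocks. Let $c_t$ be the number of heavy blocks among them. An interval of length $n$ contributes at most $bn$, so subadditivity gives

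$$\varepsilon b(t+kL)<X(-A,-u)\le bt+ky+c_t(bL-y).$$

Thus $c_t>\beta k-(1-\beta)t/L$, and hence

$$Lc_t+t>\beta(kL+t)=\beta(A-u)\ge\beta(A-L+1).$$

Let $z$ be the least integer exceeding $\beta(A-L+1)$. Then $Lc_t+t\ge z$. So $c_t$ is at least the number of integers in $[0,z)$ that are congruent to $t$ modulo $L$. Summing over $t$ gives $\sum_tc_t\ge z$.

Different offsets use different blocks, and all these blocks have right endpoints among $0,-1,\dots,-(A-L)$. Therefore more than a fraction $\beta$ of the $A-L+1$ blocks with those endpoints are heavy. Apply (2) to $Y_m=\mathbf 1\{X(m-L,m)>y\}$. ∎

### Proof of Theorem 1

Let $p=\max_{1\le n\le L}P\{X(-n,0)>\kappa(n)\}$, and note that $\ell\le L$. On the event to be bounded, let $A$ be the least $n$ with $X(-n,0)>\kappa(n)+\varepsilon bn$. Since $X(-A,0)\le bA$, we have $A\ge\ell$.

*Short windows.* Define $n_1=\ell$ and $n_{i+1}=\lfloor n_i/(1-\varepsilon)\rfloor+1$. If $n_i\le A<n_{i+1}$, then $A-n_i\le\varepsilon A$. Therefore

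$$X(-n_i,0)\ge X(-A,0)-b(A-n_i)>\kappa(A)\ge\kappa(n_i).$$

Since $n_i\ge\ell e^{\varepsilon(i-1)}$, at most $1+\varepsilon^{-1}\ln(L/\ell)$ of the $n_i$ are below $L$. Hence

$$P\{A<L\}\le\big(1+\varepsilon^{-1}\ln(L/\ell)\big)p.$$

*Long windows.* Suppose $A\ge L$. By minimality of $A$, we have $X(-u,0)\le\kappa(u)+\varepsilon bu$ for $0\le u<L$. As $\kappa$ is non-decreasing,

$$X(-A,-u)\ge X(-A,0)-X(-u,0)>\varepsilon b(A-u).$$

So $E_L$ holds. Lemma 1 with $y=\kappa(L)\le\varepsilon bL/2$ bounds its probability by $(2/\varepsilon-1)p$. Adding the two bounds proves the inequality.

For $\kappa\equiv x$, we have $\ell>x/b$ and $\ell\ge1$. The stated $L$ therefore satisfies $L/\ell\le1+2/\varepsilon\le e/\varepsilon$, which gives the factor $K(\varepsilon)$. ∎

### Proof of Theorem 2

Use $X(m,n)=\tau(n-m)-\Gamma(m,n)$ and $b=\tau$.

(1) This is Theorem 1 with $\kappa\equiv x$.

(2) Take $\kappa(n)=x+\tau n-\lambda(n)$, which is non-negative and non-decreasing. Choose $n_0\ge1$ such that $\tau n-\lambda(n)\le\varepsilon\tau n/4$ for all $n\ge n_0$. Then $L=n_0+\lceil4x/(\varepsilon\tau)\rceil$ is admissible. Since $\ell\ge\max(1,x/\tau)$, we have $L/\ell\le n_0+1+4/\varepsilon$, independently of $x$. Taking the positive part of the curve does not change the event, because $\Gamma_n\ge0$ and $x\ge0$.

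(3) Apply part 1 to the sequence $a(2^{-k}n)$, $n\in\mathbb Z$, with service time $2^{-k}\tau$. Rounding a window length down to this grid lowers $(1-\varepsilon)\tau n-\Gamma_n$ by at most $2^{-k}\tau$. The suprema over the grids thus increase to $W_{(1-\varepsilon)\tau}$. Let $k\to\infty$. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, put $\tau'=(1-\varepsilon)\tau$, and let $W(n)$ be the waiting time of packet $n$. Suppose $W(-u)>0$ for all $0\le u<L$. Lindley's recursion then gives

$$W(-u)=W(-L)+\tau'(L-u)-\Gamma(-L,-u).$$

Now $W(-L)=\sup_{A\ge L}[\tau'(A-L)-\Gamma(-A,-L)]$. Approaching this supremum, we find a single $A$ with $\tau'(A-u)-\Gamma(-A,-u)>0$ for all these $u$. This is the event $E_L$ for the process used in Theorem 2. Apply Lemma 1 with $y=0$.

For Corollary 2, the difference in Definition 2 at packet $0$ is at most

$$\sup_{n\ge1}[\Delta(1-n,0)-(\tau+\varepsilon b)n],$$

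and likewise at any other packet. Apply Theorem 1 to $X(m,n)=\sum_{i=m+1}^n(\delta_i-\tau)$. ∎

### Proof of Theorem 3

Parts 1 and 2, and the lower bound in Theorem 4, use independent and identically distributed *trains* of packets. The trains have bounded size and are separated by gaps equal to four times the largest size. No window or path that crosses such a gap contributes a violation.

The sequence is made stationary by biasing the train at the origin by its size and choosing packet $0$ uniformly in it. The probability of a property is then the mean number of packets per train that have it, divided by the mean train size.

(1) Put $\rho=1-\varepsilon$ and $x=\rho(B-1)$, where $B$ is a large integer. A train consists of packets $0,\dots,M$. Packets $0,\dots,B$ arrive together, and the others follow at spacing $\rho$. Let $M$ take values in $\{B,\dots,\lfloor x/\varepsilon\rfloor\}$, with $P\{M\ge n\}=B/n$ on that range.

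At a server with service time $\rho$, packets $B,\dots,M$ each wait $\rho B>x$. Their mean number is

$$\sum_{n=B}^{\lfloor x/\varepsilon\rfloor}\frac Bn\ge B\ln\frac{x}{\varepsilon B}.$$

A window inside the train satisfies

$$n-\Gamma(m,m+n)\le\varepsilon n+\rho(B-m)^+ .$$

Since $\varepsilon n\le x$, this can exceed $x$ only if $m<1+\varepsilon n/\rho$. The window also requires $M\ge n$. So for each $n$, the mean number of violating windows per train is at most

$$(2+\varepsilon n/\rho)\min(1,B/n)\le2+\varepsilon B/\rho.$$

As $B\to\infty$, the ratio of the two bounds tends to $(\rho/\varepsilon)\ln(\rho/\varepsilon)$.

(2) Use trains with spacing $1-\varepsilon'$, where $\varepsilon<\varepsilon'\le\min(1,\varepsilon/c)$. Every window with $n\le cx/\varepsilon$ has $n-\Gamma_n\le x$. Within a train, the waiting time grows by $\varepsilon'-\varepsilon$ per packet, so it exceeds $x$ if the train is long enough.

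(3) Fix an integer $R>4+x$, and choose $k$ uniformly from $\{1,\dots,J\}$. Set $a(n)-a(n-1)$ equal to $0$ for $-R^{k+1}<n\le-R^k$, to $1+R^{J+1}$ for $n=-R^{k+1}$, and to $1$ otherwise.

A window with $n-m>\Gamma(m,n)$ must contain a zero gap and avoid the large gap. This forces $-R^{k+1}\le m<-R^k$, which holds for at most one value of $k$. On the other hand,

$$W_{1-\varepsilon}\ge R^{k+1}/2-R^k>x.$$

(4) Choose an integer $k_0\ge0$ with $2^{k_0}\ge x$. For $k=k_0+1,\dots,k_0+J$, let batches of $2^k$ packets arrive as independent Poisson processes of rates $c2^{-k}/(2J)$.

The load is $c/2$. The workload exceeds $x$ during the first half of the service of every batch, and hence for at least a fraction $c/4$ of the time.

In $(0,t]$, a batch of size greater than $t$ arrives with probability at most $c/J$. The other batches contribute a number of packets with mean at most $ct/2$ and variance at most $ct^2/J$. Chebyshev's inequality gives

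$$P\{\mathcal A(t)>ct\}\le \frac cJ+\frac4{cJ}\le\frac5{cJ}.\qquad∎$$

### Proof of Theorem 4

The first inequality is immediate.

*Upper bound.* Put $e_n=\sum_k(\delta_n^k-b)^+$. By (2), outside an event of probability at most $3E[e_0]/(\varepsilon b)$,

$$e_{1-n}+\dots+e_0\le\varepsilon bn/3\quad\text{for all }n\ge1. \tag{3}$$

Truncate all service times at $b$. Let $T(m,n)$ be the largest total truncated service time along a sequence $m+1=m_0\le\dots\le m_N=n$. Put $X(n,n)=0$ and, for $m<n$,

$$X(m,n)=T(m,n)-\Gamma(m+1,n)+\tfrac23\varepsilon b(n-m).$$

For $m<l<n$, the sequences $\min(m_k,l)$ and $\max(m_k,l+1)$ together collect every service time that $(m_k)$ collects. Hence $T$ is subadditive. Also $\Gamma(m+1,n)\ge\Gamma(m+1,l)+\Gamma(l+1,n)$. It follows that $X$ is an $(N+1)b$-process.

If $D>x$ and (3) holds, then $X(-n,0)>x+\varepsilon bn/3$ for some $n$. By Theorem 1, this has probability at most

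$$K\big(\varepsilon/(3N+3)\big)\sup_nP\{X(-n,0)>x\}.$$

This proves the bound for $N=1$.

For $N\ge2$, fix $n$ and put $q=\lceil3(N-1)/\varepsilon\rceil$. Round each of $m_1,\dots,m_{N-1}$ down to the grid $1-n+\lceil in/q\rceil$, $0\le i<q$. The order is preserved, and each index moves by less than $n/q$. The truncated service time collected falls by at most $(N-1)bn/q\le\varepsilon bn/3$.

Thus $X(-n,0)>x$ implies $G(\pi)+\varepsilon b|\pi|>x$ for some grid path $\pi$. The number of grid paths is at most

$$\binom{q+N-2}{N-1}\le\big(e(1+3/\varepsilon)\big)^{N-1}\le(10/\varepsilon)^{N-1}.$$

A union bound completes the upper estimate.

*Optimality.* Implied constants here depend only on $N$. Let $\varepsilon$ be small, and put

$$b=1,\qquad B=\lceil1/\varepsilon\rceil,\qquad x=2B,\qquad I=\lfloor\log_2(1/(4N\varepsilon))\rfloor.$$

Each train chooses a scale $S=2^iB$, $1\le i\le I$, with probability $w2^{-i}$, where $w$ is a normalizing constant. The train has $N$ consecutive segments. The first $N-1$ have independent lengths, uniform on $\{S+1,\dots,2S\}$, and the last has length $2S$.

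A packet of segment $k$ needs one time unit at node $k$ and none elsewhere. All gaps in the train equal $1$, except that the first $B$ gaps inside segment $1$ and the first $B$ gaps inside segment $N$ equal $0$.

A path inside a train has $G(\pi)=2B+1-f$. Here $f$ counts the zero gaps outside its span, together with the packets in its span whose service it does not collect. Each of the last $S$ packets has a path with $f=0$. So the mean number of packets per train with $D>x$ is at least $wBI$.

Now fix $\pi$ and consider its translates within a train. A violation $G(\pi)+\varepsilon|\pi|>x$ requires $f<g$, where $g=1+2N\varepsilon S$. Note that $g\le B$ and $g=O(\varepsilon S)$. Three consequences follow.

- The path starts within $g$ of the first packet, since otherwise it omits at least $g$ zero gaps.
- It ends in the last segment, for the same reason. Hence $S/2\le|\pi|\le2NS$.
- For $1\le k<N$, the index $m_k$ lies within $g+1$ of the end of segment $k$. Otherwise the path misses at least $g$ packets of segment $k$ or of segment $k+1$.

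Only $O(1)$ scales are therefore possible. At each of them, there are $O(\varepsilon S)$ possible translates, and each of the $N-1$ random lengths must lie in a fixed set of $O(\varepsilon S)$ values. The mean number of violations per train is thus $O(wB\varepsilon^N)$, uniformly in $\pi$. The factor must be at least of order $I\varepsilon^{-N}$. ∎

### Proof of Theorem 5

Let $m\le n$. Outside an event of probability at most $j(x)+h(y)$, packet $m$ meets the service bound at level $x$ and packet $n$ meets the arrival bound at level $y$. Since $\tau\le1/r$, we then have

$$d(m)\le\theta+x+\sup_{k\le m}\Big[a(n)+y-\frac{n-k}{r}+\tau(m-k+1)\Big]\le a(n)-\frac{n-m}{r}+\theta+\tau+x+y .$$

Taking $m=n$ gives the delay bound. Using $d(n)\ge a(n)$ and optimizing over $x+y=z$, we also get

$$P\{(n-m)/r-[d(n)-d(m)]>\theta+\tau+z\}\le j\otimes h(z).$$

Apply (1) to the departures at level $\theta+\tau+z$. ∎

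### Proof of Theorem 6

Fix $x_1,\dots,x_N\ge0$. Call a packet *bad at $k$* if it violates the bound of node $k$ at level $x_k$. Let $Y_n$ be the number of nodes at which packet $n$ is bad. By (2), outside an event of probability at most $\varepsilon^{-1}\sum_kj_k(x_k)$,

$$\sum_{i=m}^0Y_i\le\varepsilon(1-m)\quad\text{for all }m\le0. \tag{4}$$

Assume (4). In particular $Y_0=0$. For $m\le0$, let $g_k(m)$ be the first index at or after $m$ that is not bad at $k$. Then $g_k(m)\le0$.

Write $d^k$ for the departure times from node $k$, with $d^0=a$. By the FIFO order,

$$d^k(m)\le d^k(g_k(m))\le\theta_k+x_k+\sup_{m'\le g_k(m)}\big[d^{k-1}(m')+\tau(g_k(m)-m'+1)\big].$$

Iterating from $m_N=0$ gives

$$d^N(0)\le\sum_k(\theta_k+x_k)+\sup\big[a(m_0)+\tau(N-m_0+\sigma)\big].$$

The supremum is over sequences with $m_{k-1}\le g_k(m_k)$, and $\sigma=\sum_{k=1}^N(g_k(m_k)-m_k)$.

Let $m_*=\min_km_k$. Every index skipped at node $k$ is bad at $k$ and lies in $[m_*,0]$. So (4) gives $\sigma\le\varepsilon(1-m_*)$. During the iteration the index increases only through these skips, so $m_0\le m_*+\sigma$. Hence $\sigma\le\varepsilon(1-m_0+\sigma)$, which yields

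$$1-m_0+\sigma\le\frac{1-m_0}{1-\varepsilon}.$$

This is the claimed curve at level $\sum_kx_k$. Optimize over the $x_k$. ∎

### Proof of Theorem 7

Call a packet of flow $i$ *good* if its waiting time $W_{1/r_i}$, computed within its own flow, is at most $x$. Call it *bad* otherwise. A closed time interval of length $t$ contains at most

$$1+r_i(t+x) \tag{5}$$

good packets of flow $i$. To see this, apply the definition to the last of them and the window that begins at the first.

A typical packet of the aggregate is bad with probability at most $\sum_is_ih_i(x)$. By (2), outside an event of probability at most $\varepsilon^{-1}\sum_is_ih_i(x)$, every run of aggregate packets ending at packet $0$ contains at most a fraction $\varepsilon$ of bad packets. Summing (5) over the flows then gives

$$(1-\varepsilon)(n+1)\le k+(r_1+\dots+r_k)(\Gamma_n+x)\quad\text{for all }n\ge0 .$$

This implies $\lambda(n)-\Gamma_n\le x$ for all $n$. ∎

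### Proof of Theorem 8

Call a cross packet *bad* if its waiting time $W_{1/r}$ within the cross flow exceeds $y$. Call a packet of the aggregate *exceptional* if it violates the service bound at level $x$, or if some run of aggregate packets ending at it contains more than a fraction $\varepsilon$ of bad packets.

By (2), a typical aggregate packet is exceptional with probability at most $j(x)+h(y)/\varepsilon$. For a typical tagged packet, the probability is at most $s^{-1}$ times this.

Take a tagged packet that is not exceptional, and let $D$ be its delay. Consider a run of $n$ aggregate packets ending at it. Suppose the run spans a time $t$ and contains $n_1$ tagged packets. By (5),

$$(1-\varepsilon)n\le n_1+1+r(t+y).$$

Put $\tau'=\tau/(1-\varepsilon)$, $u=r\tau'<1$ and $\tau_1=\tau'/(1-u)=\tau/(1-\varepsilon-r\tau)$. Then

$$\tau n-t\le\tau'+uy+(1-u)(\tau_1n_1-t).$$

Let $V=\sup_{l\ge1}[\tau_1l-\Gamma_{l-1}]$, computed within the tagged flow. We have $V>0$ and $\tau_1n_1-t\le V$. Taking the supremum over all runs in the service bound, and using $\tau'\le\tau_1$, we obtain

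$$D\le\theta+\tau_1+V+x+y .$$

This is the claimed i.d bound at level $x+y$. Optimize over $x$ and $y$. ∎

### Proof of Corollary 3

Call a bounding function $f$ *controlled* if $f(C(1+x))\le Ch(x)$ for all $x\ge0$, with $C$ depending only on the stated data and on the auxiliary rates chosen below. Finite sums, constant multiples, shifts and $\otimes$ preserve this property. A curve $[n/r-\theta]^+$ can be replaced by $n/r$ at the cost of shifting its bounding function.

We claim that, for every $r_i'>r_i$, flow $i$ has the v.w.d curve $n/r_i'$ with a controlled bounding function at every point of its route. At the entrance, this is Theorem 2.

Proceed through the nodes in feed-forward order. At a node, fix a flow $i$. If other flows are present, combine them by Theorem 7 and apply Theorem 8. The load condition is strict. So if all $r_l'$ are close enough to $r_l$ and $\varepsilon$ is small enough, the service curve of flow $i$ has slope at most $1/r_i'$.

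Theorem 5 now gives a controlled delay bound at this node, and a controlled output curve with rate $r_i'/(1-\varepsilon)$. That rate can be made arbitrarily close to $r_i$, which proves the claim.

The Palm probability of a flow is the same at all its nodes. A union bound over the delays along the route completes the proof. ∎
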